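# Sharp limits of multiple testing in Bayesian linear models with finitely supported priors and unknown Gaussian covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn, Lin and Mei conjectured that, when the law of the covariates is known, finite-sample control of the false discovery rate (FDR) costs no asymptotic power in the Bayesian linear model with isotropic Gaussian design. We determine how far this extends to an unknown covariance. Power is still measured in their model, with $d$ variables, $n\asymp d$ labeled samples and $N=O(d)$ unlabeled samples. Validity is required for every centered Gaussian design and every conditional law of the response.

For finitely supported priors, away from phase transitions and at all but one level $\alpha$, we find the exact optimal power among procedures that control the false discovery proportion with probability tending to one. It is approached by a procedure that also controls the FDR in finite samples. When the $s$ nonzero effects are equal, or equal up to a symmetric sign, and $\alpha$ is below both $1/2$ and the null proportion, there is an all-or-nothing transition at
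$$n+N=d-\frac{\alpha}{1-\alpha}\,s+o(d).$$
Below it the power vanishes, however strong the signal. Above it the power of the local fdr oracle is attainable. Knowing that the smallest eigenvalue of the covariance is at least $d^{-\gamma}$ removes the loss if $\gamma<1/4$ and does not reduce it if $\gamma>1/4$.

## 1 Introduction

Model-X methods control the FDR without assumptions on the response, provided that the law of the covariates is known [CFJL]. Ahn, Lin and Mei [ALM] proposed a two-part standard for such methods. A procedure should be valid over a large class of distributions, and it should match the Bayes oracle when the data follow a Bayesian linear model. They derived the oracle's power curve heuristically and conjectured that it can be reached when the covariates are known to be isotropic Gaussian.

The natural way to strengthen this is to enlarge the class, starting with the covariance. For an arbitrary unknown covariance, the standard finite-sample methods need more samples than variables [BC, FL, HJ]. With proportionally fewer samples than variables, no single hypothesis can even be tested consistently. However, the FDR tolerates a fraction of errors, so this obstruction does not answer the following question.

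> *If the covariance is unknown, how many samples are needed to reach the Bayes power with frequentist validity, and what is the best power with fewer?*

We answer it for finitely supported priors. Suppose that the total sample size falls short of $d$ by $\kappa d$. Then one hidden direction of small variance can make almost any chosen $\kappa d$ variables null, without changing the data in a consistently detectable way. Conversely, the data can certify that nothing worse has happened. The optimal power is therefore the value of a scalar Neyman–Pearson problem with one extra constraint.

### 1.1 Model setup

The data $\mathcal D$ consist of $n$ i.i.d. pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ with law $P$, and $N\ge0$ further independent copies of $x$. Put $m=n+N$. All limits are taken along a sequence with
$$d\to\infty,\qquad n/d\to\delta\in(0,\infty),\qquad m/d\to\bar\delta\in[\delta,\infty).$$
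The *sample deficit* is $\kappa=(1-\bar\delta)_+$.

The null set is $\mathcal H=\{j: y\perp x_j\mid x_{-j}\}$. A procedure outputs a possibly randomized set $R\subseteq[d]$. Its false discovery proportion and true positive proportion are
$$\mathrm{FDP}=\frac{|R\cap\mathcal H|}{|R|\vee1},\qquad \mathrm{TPP}=\frac{|R\setminus\mathcal H|}{(d-|\mathcal H|)\vee1}.$$
Power is always evaluated in the following model, which is that of [ALM] with the covariates multiplied by $\sqrt n$.

**Assumption 1 (Bayesian linear model).** We have $x\sim\mathcal N(0,I_d)$ and $y=\langle x,\beta\rangle/\sqrt n+\sigma\epsilon$, where $\sigma>0$ and $\epsilon$ is independent standard Gaussian noise. The $\beta_j$ are i.i.d. from a fixed prior $\Pi$ with bounded support and $\pi_0=\Pi(\{0\})\in(0,1)$. We write $\pi_1=1-\pi_0$.

Let $\mathrm{MI}(\tau^2)$ be the mutual information between $\beta_1$ and $\beta_1+\tau Z$, where $Z\sim\mathcal N(0,1)$. Define
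$$\mathcal I(r,v)=\min_{\tau>0}\Big\{r\,\mathrm{MI}(\tau^2)+\frac12\Big(\frac v{\tau^2}-1-\log\frac v{\tau^2}\Big)\Big\}.\tag{1}$$

**Assumption 2 (Finite support, no phase transition).** The support $A$ of $\Pi$ is finite, and (1) has a unique minimizer $\tau_\star$ at $(r,v)=(1/\delta,\sigma^2)$.

Here $\tau_\star$ is the effective noise level of [ALM], whose simulations all use three-point priors. Uniqueness fails for at most countably many $\delta$, because two minimizers give the concave function $\mathcal I(\cdot,\sigma^2)$ a kink.

### 1.2 Frequentist validity with unknown covariance

For $\gamma\in[0,\infty)$, let $\mathcal G_\gamma$ contain every $P$ under which $x\sim\mathcal N(0,\Sigma)$ for some $\Sigma\succeq d^{-\gamma}I$. The law of $y$ given $x$ is arbitrary. The class $\mathcal G_\infty$ allows every $\Sigma\succ0$.

**Definition 1.** Fix $\alpha\in(0,1)$. A sequence of procedures

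- *controls the FDR* over $\mathcal G_\gamma$ if $\sup_{P\in\mathcal G_\gamma}\mathbb E_P[\mathrm{FDP}]\le\alpha$ for every $d$;
- *controls the FDP* over $\mathcal G_\gamma$ if $\sup_{P\in\mathcal G_\gamma}\mathbb P_P(\mathrm{FDP}>\alpha)\to0$.

Our procedure has both properties. Our exact converse assumes the second, which is the criterion under which a fixed local fdr threshold is optimal. Under FDR control alone, randomizing between two levels can beat such a threshold even for independent tests [NW]. Theorem 2 gives separate converses under FDR control.

### 1.3 Summary of contributions and paper outline

- **Limits on power.** Under Assumptions 1 and 2, Theorem 1 bounds the power of every FDP-controlling procedure by an explicit function $V$. Theorem 2 applies to every bounded prior. It shows that this power vanishes when $\gamma>1/4$, $\alpha<1/2$ and $\kappa>\pi_1\alpha/(1-\alpha)$. Both theorems are in Section 3.

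- **A matching procedure.** Under Assumptions 1 and 2, Theorem 3 in Section 4 approaches $V$ at all but one level, with finite-sample FDR control. The Bayes power is then attainable with a strictly positive sample deficit, which Corollary 1 identifies.

- **A critical exponent.** These results locate a second threshold, at smallest eigenvalue $d^{-1/4}$.

**Practical implications.** The procedure is an existence proof. It uses exact posterior means, and it rejects nothing until $d$ is very large. The limits on power apply to every method that is valid over these classes.

### 1.4 Notations and conventions

We write $L=\log d$ and $\Pi_r=\int a^r\,\Pi(da)$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. Constants $C$ may depend on fixed parameters, but not on $d$ or $P$. The expectation $\mathbb E_\beta$ refers to the model of Assumption 1 given $\beta$.

## 2 Other related works

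Fixed-design knockoffs [BC] and conditional calibration [FL] need no covariate model, but they assume a linear model with $n>d$. Closest to our setting, Huang and Janson [HJ] obtain finite-sample FDR control for an unknown Gaussian covariance and an arbitrary response when $n+N>2d$. Robustness to an approximate covariate law is studied in [BCS]. Impossibility results for a single hypothesis appear in [SP] without a covariate model, and in [CG, BFZ] for regression with an unknown covariance. These works do not determine an optimal FDP–TPP tradeoff.

Our lower bound uses the second moment method for spiked covariance matrices [OMH, PWBM]. It perturbs the covariance and the coefficients together, as in [CG, BFZ]. The new ingredient is a spike that cancels linearly many prescribed coefficients and stays hidden up to both sharp thresholds. Negative spikes were used for computational lower bounds in sparse regression by [KKMR, BDT].

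Our test statistic is a blockwise form of the distilled statistic of [LKJR, ALM]. Its Bayesian analysis is an instance of the decoupling principle [GV], which we derive from the mutual information formula [RP, BM, BKMMZ]. Our model checks use unbiased estimates of polynomial functionals, in the spirit of [CM, KV, FSWW].

## 3 Statistical limits of valid procedures

### 3.1 The scalar problem

Under Assumption 2, consider observing $\beta_1+\tau_\star Z$ and rejecting with probability $\varphi(\beta_1+\tau_\star Z)$, where $\varphi:\mathbb R\to[0,1]$ is measurable. The *profile* of this rule is
$$\nu_\varphi(a)=\Pi(\{a\})\,\mathbb E\varphi(a+\tau_\star Z),\qquad a\in A.$$
The set $\mathcal Z$ of all profiles is convex. It is compact by weak-$*$ compactness of the set of rules. Write $|\nu|=\sum_a\nu(a)$ and define
$$M_\kappa(\nu)=\max\Big\{\sum_a h(a)\nu(a):\ h\in[0,1]^A,\ \int h\,d\Pi\le\kappa\Big\},\qquad W_\kappa(\nu)=\max\{\nu(0),M_\kappa(\nu)\}.$$
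Thus $M_\kappa$ is the mass of rejections among the fraction $\kappa$ of variables that are most likely to be rejected. Finally, let
$$V(\alpha,\kappa)=\max\Big\{\frac{|\nu|-\nu(0)}{\pi_1}:\ \nu\in\mathcal Z,\ W_\kappa(\nu)\le\alpha|\nu|\Big\},\qquad 
\alpha_c(\kappa)=\inf_{\nu\in\mathcal Z\setminus\{0\}}\frac{W_\kappa(\nu)}{|\nu|}.\tag{2}$$
By definition, $V(\alpha,\kappa)=0$ for $\alpha<\alpha_c(\kappa)$.

For $\kappa=0$ and $\alpha<\pi_0$, the unique optimal rule $\varphi_\alpha$ thresholds the local fdr (Appendix E). So $V(\alpha,0)$ is the FDP–TPP curve in Conjecture 1 of [ALM]. We call it the *Bayes power*.

### 3.2 The limiting power in the Bayesian linear model

Set $\kappa_\gamma=\kappa$ for $\gamma\in(1/4,\infty]$, and $\kappa_\gamma=0$ for $\gamma\in[0,1/4)$.

**Theorem 1 (Limit on power).** Let Assumptions 1 and 2 hold, and let $\gamma\ne1/4$. Every sequence of procedures that controls the FDP at level $\alpha$ over $\mathcal G_\gamma$ satisfies
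$$\mathrm{TPP}\le V(\alpha,\kappa_\gamma)+o_{\mathbb P}(1).$$

The next bounds depend neither on the noise level nor on the effect sizes.

**Theorem 2 (Collapse of power).** Let Assumption 1 hold, and let $\gamma>1/4$ and $\kappa>0$. Control is understood at level $\alpha$ over $\mathcal G_\gamma$.

(a) Every FDR-controlling sequence satisfies
$$\limsup\mathbb E[\mathrm{TPP}]\le\alpha+\max\{1,2\pi_1/\kappa\}\sqrt{2\alpha/\kappa}.$$

(b) Suppose that $\alpha<1/2$ and $\kappa>\pi_1\alpha/(1-\alpha)$. Then $\mathrm{TPP}\to0$ in probability for every FDP-controlling sequence. The same holds for every FDR-controlling sequence whose FDP and TPP converge in probability to constants.

For example, the left panel of Figure 1 in [ALM] has $\delta=0.8$, $\pi_1=0.4$ and no unlabeled samples. With an unknown covariance, part (b) replaces the power curve in that panel by zero at every level $\alpha<1/3$.

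### 3.3 Hiding null variables

Both theorems rest on the following lemma. It forces a valid procedure to treat any set of slightly fewer than $d-m$ variables as possibly null.

**Lemma 1.** Fix $\gamma>1/4$, $\varepsilon>0$ and $K<\infty$. Let $\beta\in[-K,K]^d$ and $H\subseteq[d]$, with $p:=d-|H|\ge m+\varepsilon d$. There is a positive statistic $\Lambda_0$ with
$$\mathbb E_\beta\Lambda_0=1,\qquad \mathbb E_\beta\Lambda_0^{-1}\le\frac p{p-m-1},\qquad \mathbb E_\beta\Lambda_0^2\le\Big(\frac p{p-m-1}\Big)^2,\tag{3}$$
such that every procedure and every nondecreasing $f:[0,1]\to[0,1]$ satisfy
$$\mathbb E_\beta[\Lambda_0f(U)]\le\sup_{P\in\mathcal G_\gamma}\mathbb E_Pf(\mathrm{FDP})+o(1),\qquad U:=\frac{(|R\cap H|-2d/L)_+}{|R|\vee1}.\tag{4}$$
The $o(1)$ term is uniform in $\beta$, $H$, $f$ and the procedure.

The proof uses only Gaussian linear models. Their noise variance is $\sigma^2-o(1)$, and all but one of their covariance eigenvalues equal $1$. Theorems 1 and 2 therefore remain true if validity is required only for Gaussian linear models in $\mathcal G_\gamma$.

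## 4 Achieving the optimal power with frequentist FDR control

In this section $\Pi$ and $\sigma$ satisfy Assumption 2 and are inputs to the procedure. Validity will not require them to describe the data.

### 4.1 Building blocks

Hold out $2|A|$ disjoint groups of $n_0=\lfloor n/L\rfloor$ labeled samples each. The other $n_1=n-2|A|n_0$ labeled samples form the training set $(X,y)$.

**Blockwise distilled statistics.** Let $\tilde y_i$ be $y_i$ clipped to $[-d,d]$, plus independent $\mathcal N(0,d^{-2})$ noise. Partition $[d]$ into $B\le L$ blocks whose sizes differ by at most one. For a block $J$ of size $k$, consider the *reference model*
$$\tilde y=X_{-J}\beta_{-J}/\sqrt n+\mathcal N(0,v_JI),\qquad v_J=\sigma^2+k\Pi_2/n,$$
with i.i.d. coefficients from $\Pi$. Let $\hat\beta_{-J}$ be its posterior mean, and put
$$r_J=\tilde y-X_{-J}\hat\beta_{-J}/\sqrt n,\qquad u_J=r_J/\|r_J\|,\qquad z_J=\tau_\star X_J^{\top}u_J.$$
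If $r_J=0$ or $\|u_J\|_\infty>L/\sqrt{n_1}$, use $u_J=(1,\dots,1)/\sqrt{n_1}$ instead. The blocks $z_J$ form a vector $z\in\mathbb R^d$.

**Lemma 2 (Scalar reduction).** Let Assumptions 1 and 2 hold.

(a) If $B\to\infty$ slowly enough, then $\|z-\beta-\tau_\star G\|^2=o_{\mathbb P}(d)$, where each block $G_J$ is standard Gaussian and independent of $\beta$.

(b) For any sequence of procedures, the empirical profile $\hat\nu(a)=|\{j\in R:\beta_j=a\}|/d$ satisfies $\operatorname{dist}(\hat\nu,\mathcal Z)\to0$ in probability.

**Held-out moments.** Let $\operatorname{sgn}$ take values in $\{\pm1\}$, and define
$$\mu=c_d\sqrt n\;\mathbb E_P[x\operatorname{sgn}(y)],\qquad c_d=\sqrt{(\pi/2)(\sigma^2+\Pi_2d/n)}.$$
Let $\hat\mu_i$ and $\hat\Sigma_i$ be the averages of $c_d\sqrt n\,x\operatorname{sgn}(y)$ and $xx^\top$ over the $i$-th held-out group.

**A restricted eigenvalue.** Let $\bar X\in\mathbb R^{m\times d}$ contain all the covariate vectors. With $s_0=\lfloor m(1-L^{-1/2})\rfloor-1$, define the cone
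$$\mathcal K=\{b+t\theta:\ b\in\mathbb R^d,\ \|b\|_0\le s_0,\ t\in\mathbb R,\ \theta\in A^d\}.$$

### 4.2 The procedure

**Algorithm 1.** The tuning inputs are a Lipschitz rule $\varphi$, a tolerance $\varepsilon>0$ and an integer $d_0$. Put $\omega=e^{\sqrt L}$. Return $R=\emptyset$ if $d<d_0$ or if any of the following checks fails.

- (C1) $\operatorname{tr}[(\hat\Sigma_1-I)(\hat\Sigma_2-I)]\le L^2$.
- (C2) $\|\hat\mu_1\|_\infty\le L^2$.
- (C3) $\big|\sum_{j}\prod_{i\le r}\hat\mu_{i,j}-d\,\Pi_r\big|\le\omega\sqrt d$ for $r=1,\dots,2|A|$.
- (C4) $\langle(\hat\Sigma_1-I)\hat\mu_2,(\hat\Sigma_3-I)\hat\mu_4\rangle\le\omega\sqrt d$.
- (C5) $\langle z-\hat\mu_1,z-\hat\mu_2\rangle\le(\tau_\star^2+\varepsilon)d$.
- (C6) $\|\bar Xv\|^2\ge m\,d^{-1/10}\|v\|^2$ for all $v\in\mathcal K$.

Otherwise, reject each $j$ independently with probability $\varphi(z_j)$.

The checks have three roles.

- (C1)–(C4) certify that $\Sigma$ is close to $I$ and that $\mu$ is close to some $\theta\in A^d$.
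- (C5) certifies that $z$ behaves like $\theta$ plus Gaussian noise, whatever the response model.
- (C6) leaves two possibilities: either almost every null has $\theta_j=0$, or there are at most about $\kappa d$ nulls. These give the two terms of $W_\kappa$.

### 4.3 Frequentist validity and statistical optimality

**Theorem 3 (Attainability).** Let Assumptions 1 and 2 hold, and let $\gamma\neq1/4$ and $\alpha>\alpha_c(\kappa_\gamma)$. For every $t<V(\alpha,\kappa_\gamma)$, Algorithm 1 can be tuned so that:

(a) it controls both the FDR and the FDP at level $\alpha$ over $\mathcal G_\gamma$;

(b) in the Bayesian linear model, its FDP and TPP converge in probability to constants, and the limit of the TPP exceeds $t$.

By Theorems 1 and 3, the optimal power under FDP control is $V(\alpha,\kappa_\gamma)$ at every level except possibly $\alpha_c(\kappa_\gamma)$. For $\gamma<1/4$, it is the Bayes power even when $N=0$ and $\delta$ is small.

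**Corollary 1 (Critical sample size).** Let Assumptions 1 and 2 hold, and let $\gamma>1/4$ and $\alpha<\pi_0$. Let $\kappa_\star\in(0,1)$ be the unique solution of $M_{\kappa_\star}(\nu_{\varphi_\alpha})=\alpha|\nu_{\varphi_\alpha}|$.

(a) The optimal power under FDP control over $\mathcal G_\gamma$ equals the Bayes power if $\kappa<\kappa_\star$. It is strictly smaller if $\kappa>\kappa_\star$.

(b) Suppose that $\alpha<1/2$ and that the nonzero part of $\Pi$ is a point mass or a symmetric pair of point masses. Then $\kappa_\star=\pi_1\alpha/(1-\alpha)$, and the optimal power is zero for $\kappa>\kappa_\star$.

By Theorems 2(b) and 3, the transition in part (b) also separates zero power from the Bayes power for FDR-controlling procedures with deterministic limiting FDP and TPP.

**Computational cost.** If $\bar\delta>1$, then $\mathcal K=\mathbb R^d$ for large $d$, and (C6) is a singular value computation. If $\kappa>0$, the obvious implementation searches over exponentially many subspaces. The following reduction suggests that this cannot be avoided.

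In the *sparse negative spike problem*, one observes $m$ i.i.d. Gaussian vectors with covariance either $I$ or $I-(1-d^{-3})ww^\top$. The unit vector $w$ is uniform on the sphere of a uniformly chosen set of $\lceil\rho d\rceil$ coordinates.

**Proposition 1.** Let Assumption 1 hold. Suppose that a sequence of procedures controls the FDP at level $\alpha$ over $\mathcal G_\infty$, and that $\mathbb P(\mathrm{TPP}\ge t)\to1$ for some $t>0$. Then, for $0<\rho<(1-\alpha)\pi_1t/2$, one call to the procedure and polynomially many arithmetic operations solve the sparse negative spike problem with vanishing error probabilities.

For $\bar\delta<1$, low-degree bounds for closely related spikes suggest that this problem has no polynomial-time solution [BKW, KKMR]. We prove only the reduction.

## 5 Conclusion and discussion

For finitely supported priors away from phase transitions, the benchmark of [ALM] survives the loss of the covariance down to an explicit sample size smaller than $d$. Below that size, FDP control has a cost of constant order, given by (2).

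Three questions remain open. First, we do not know the exact optimal power for continuous effect distributions. Theorem 2 applies to the bounded ones, but (C6) uses the finiteness of $A$. Second, we do not know the exact optimal expected power under FDR control alone. There a procedure may randomize its level and exploit the weak evidence carried by $\Lambda_0$. Third, we have not treated the boundary cases $\gamma=1/4$ and $\alpha=\alpha_c$.

## Appendix A Proof of Lemma 1

We may treat all $m$ samples as labeled, since a procedure can ignore labels. To obtain uniformity, we argue along an arbitrary sequence of admissible pairs $(\beta,H)$.

**Step 1. The alternatives.** Put $\eta=d^{-\min(\gamma,1)}$ and $T=\sqrt d\,L^3$. Let $(\xi_j)_{j\in H}$ be i.i.d. Bernoulli$(1/L)$. Set
$$g_j=\beta_j(1-L\xi_j)\quad(j\in H),\qquad g_j=0\quad(j\notin H).$$
The $g_j$ are independent, centered and bounded by $KL$. Hence $\lambda:=\|g\|^2/T^2\le K^2L^{-4}$.

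Let $u$ be an independent uniform unit vector supported on $H^c$. Define the unit vector $w=g/T+\sqrt{1-\lambda}\,u$, and let $P_w$ be the model
$$x\sim\mathcal N\big(0,I-(1-\eta)ww^\top\big),\qquad y=\frac{\langle x,\beta-Tw\rangle}{\sqrt n}+\sqrt{\sigma^2-\eta T^2/n}\;\epsilon .$$
For large $d$, this model is well defined and belongs to $\mathcal G_\gamma$.

Every $j\in H$ with $\xi_j=0$ has coefficient zero, and so is null. With probability tending to one, $\sum_j\xi_j\le2d/L$, and then $U\le\mathrm{FDP}$ under $P_w$. So (4) holds with $\Lambda_0$ replaced by the likelihood ratio $\Lambda$ of the mixture $\mathbb E_wP_w^{\otimes m}$. It remains to find $\Lambda_0$ that satisfies (3) and $\mathbb E_\beta(\Lambda-\Lambda_0)^2\to0$.

Replace $y$ by $e=(y-\langle x,\beta\rangle/\sqrt n)/\sigma$. In the original model, $(x,e)\sim\mathcal N(0,I_{d+1})$. Under $P_w$, its covariance is $I+\Delta_w$, where
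$$\Delta_w=-\begin{pmatrix}(1-\eta)ww^\top&cw\\ cw^\top&0\end{pmatrix},\qquad c=\frac{\eta T}{\sigma\sqrt n}.$$
We have $c^2\le\eta$ for large $d$. Since $\gamma>1/4$, we also have $\sqrt d\,c^2\to0$.

**Step 2. An explicit likelihood ratio.** Let $Q_0$ be the mixture over $u$ of the models in which $x\sim\mathcal N(0,I-uu^\top)$ and $e$ is an independent standard Gaussian. Only the $m\times p$ matrix $X_0=\bar X_{H^c}$ changes its law.

Under both laws, $X_0$ is invariant under right multiplication by orthogonal matrices. Its conditional law given $X_0X_0^\top$ is therefore the same. This Gram matrix is Wishart with $p$ degrees of freedom originally, and with $p-1$ under $Q_0$. So the likelihood ratio of $Q_0$ is
$$\Lambda_0=\det(X_0X_0^\top)^{-1/2}\big/\,\mathbb E_\beta\det(X_0X_0^\top)^{-1/2}.$$

The determinant is a product of independent $\chi^2_k$ variables, for $p-m<k\le p$. We have $\mathbb E\chi_k\le\sqrt k$, $\mathbb E\chi_k^{-2}=1/(k-2)$ and $k^{-1/2}\le\mathbb E\chi_k^{-1}\le(k-2)^{-1/2}$. Multiplying over $k$ gives (3). The exact moments telescope to
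$$\mathbb E_\beta\Lambda_0^2=\frac{\Gamma(\frac p2)\Gamma(\frac{p-m-1}2)}{\Gamma(\frac{p-1}2)\Gamma(\frac{p-m}2)}=\mathbb E(1-s^2)^{-m/2}.\tag{5}$$
Here primes denote independent copies, and $s=\langle u,u'\rangle$ has density proportional to $(1-s^2)^{(p-3)/2}$.

**Step 3. Comparison in $L^2$.** The likelihood ratio of $\mathcal N(0,I+\Delta)$ to $\mathcal N(0,I)$ has expectation $\det(I-\Delta\Delta')^{-1/2}$ under $\mathcal N(0,I+\Delta')$. The integral converges for our matrices because their largest eigenvalues are at most $c=o(1)$. With $q=\langle w,w'\rangle$, this gives
$$\mathbb E_\beta\Lambda\Lambda_0=\mathbb E\big(1-(1-\eta)(1-\lambda)s^2\big)^{-m/2},\qquad \mathbb E_\beta\Lambda^2=\mathbb E\,D(q)^{-m/2},\tag{6}$$
where
$$D(q)=\big(1+(1-\eta-c^2)q\big)\big(1-(1-\eta+c^2)q\big)\ge(1-q^2)e^{-2c^2|q|}.$$
The inequality follows by treating the two signs of $q$ separately and using $1-\eta+c^2\le1$.

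Write $q=\zeta+\vartheta s$, where $\zeta=\langle g,g'\rangle/T^2$ and $\vartheta=\sqrt{(1-\lambda)(1-\lambda')}\to1$. The variable $\zeta$ is independent of $s$ and sub-Gaussian with variance proxy $K^4/(dL^8)$. Moreover, $\sqrt d\,s$ is tight and $\sqrt d\,c^2\to0$. Thus each of the three integrands in (5) and (6) equals $\exp(ms^2/2+o_{\mathbb P}(1))$.

We now check uniform integrability. Put $F(x)=-\log(1-x^2)$. By Cauchy–Schwarz, $\vartheta\le1-|\zeta|$, so $|q|\le|s|+|\zeta|(1-|s|)$. For $0\le a\le1/2$, the derivative of $a\mapsto F(|s|+a(1-|s|))$ is at most $4(|s|+a)$. Hence
$$F(q)\le F(s)+4|s\zeta|+2\zeta^2.$$
Since $s^2\le F(s)$, for every $\varepsilon'>0$ we obtain
$$-\log D(q)\le(1+\varepsilon')F(s)+C_{\varepsilon'}(\zeta^2+c^4).$$

Choose a constant $\varepsilon'$ with $(1+\varepsilon')^2m\le p-\varepsilon d/2$. The beta integral shows that $\mathbb E(1-s^2)^{-(1+\varepsilon')^2m/2}$ is bounded. Also, $\mathbb Ee^{Cm(\zeta^2+c^4)}\to1$ for every fixed $C$. All three integrands thus have bounded moments of order $1+\varepsilon'$.

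Their expectations consequently differ by $o(1)$, which gives $\mathbb E_\beta(\Lambda-\Lambda_0)^2\to0$. ∎

## Appendix B Proof of Lemma 2

We use three known facts about the model of Assumption 1 with noise variance $v$ and $d/n\to r\in(0,\infty)$.

- (F1) $I(\beta;y\mid X)/n\to\mathcal I(r,v)$ ([BM, Theorem 3]; see also [BKMMZ]).
- (F2) The information density $\log[p(y\mid X,\beta)/p(y\mid X)]$ has variance $O(d)$ [RP, Lemma 11].
- (F3) $I(\beta;y\mid X)$ is concave in $1/v$, with derivative $\frac1{2n}\mathbb E\|X(\beta-\mathbb E[\beta\mid X,y])\|^2$ [GSV].

Write $\tau=\tau_\star$ and $I_\star=\mathrm{MI}(\tau^2)$. Since the minimizer in (1) is unique, the envelope theorem gives
$$\partial_r\mathcal I=I_\star,\qquad \partial_{1/v}\mathcal I=\tfrac12(\sigma^2-\sigma^4/\tau^2)\qquad\text{at }(1/\delta,\sigma^2).\tag{7}$$

With probability tending to one, clipping changes no response. The added noise changes the law of the data by $O(nd^{-4})$ in relative entropy. We may therefore take $\tilde y=y$ in this proof.

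**Step 1. Information in a block.** Let $\iota_J=\log[\mathbb P(\beta_J\mid\mathcal D)/\mathbb P(\beta_J)]$ and $k=|J|$. By the chain rule, $\iota_J$ is the information density of the full model minus that of the model in which $\beta_J$ is known. The latter is a Bayesian linear model with $d-k$ variables. For fixed $B$, (F1) gives
$$\mathbb E\iota_J/k\to\delta B\big[\mathcal I(1/\delta,\sigma^2)-\mathcal I((1-1/B)/\delta,\sigma^2)\big].$$
By (7), this limit tends to $I_\star$ as $B\to\infty$. Let $B\to\infty$ slowly enough, with $B\le L$, that $\mathbb E\iota_J/k\to I_\star$ for both block sizes. Since $k\gg\sqrt d$, (F2) gives $\iota_J/k\to I_\star$ in probability.

**Step 2. No direction has signal above $1/\tau$.** On the training set, put $e=y-X_{-J}\beta_{-J}/\sqrt n$. Given $\beta$, this vector is $\mathcal N(0,v_\beta I)$ and is independent of $X_{-J}$, where $v_\beta=\sigma^2+\|\beta_J\|^2/n\to\sigma^2$.

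Let $u$ be any unit vector determined by $(X_{-J},y)$. Given $(\beta,X_{-J},e)$, Gaussian conditioning gives
$$X_J^\top u\sim\mathcal N\Big(\hat t\beta_J,\ I-\frac{\beta_J\beta_J^\top}{nv_\beta}\Big),\qquad \hat t=\frac{\langle e,u\rangle}{\sqrt n\,v_\beta}.$$
We can therefore write
$$X_J^\top u=\hat t\beta_J+G_J+\varrho,\qquad \mathbb E\|\varrho\|^2\le1,\tag{8}$$
with $G_J$ standard Gaussian and independent of $\beta$. The fourth moment of $\hat t$ is bounded.

Define the scalar information density
$$\psi_t(a,x)=tax-t^2a^2/2-\log\int e^{ta'x-t^2a'^2/2}\,\Pi(da').$$
It is $C|t|$-Lipschitz in $x$. Its mean $i(t)=\mathbb E\psi_t(\beta_1,t\beta_1+Z)$ is even, continuous and strictly increasing in $|t|$, and $i(1/\tau)=I_\star$.

For fixed $t$, let $S_t=\sum_{j\in J}\psi_t(\beta_j,(X_J^\top u)_j)$. Since $e^{\psi_t(a,x)}\Pi(da)$ is a probability measure, $\mathbb Ee^{S_t-\iota_J}\le1$. Hence $S_t/k\le I_\star+o_{\mathbb P}(1)$. On the other hand, (8) and the law of large numbers give
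$$S_t/k\ge i(t)-C|t|\,|\hat t-t|-o_{\mathbb P}(1).$$
Apply both bounds on a fine finite grid of values of $t$, and use the tightness of $\hat t$. This yields $i(\hat t)\le I_\star+o_{\mathbb P}(1)$, that is,
$$|\hat t|\le1/\tau+o_{\mathbb P}(1).\tag{9}$$

**Step 3. The residual attains this bound.** The law of $(\beta_{-J},X_{-J},e)$ differs from its law in the reference model by at most $Cn\,\mathbb E(v_\beta-v_J)^2=O(k/n)=o(1)$ in relative entropy. So convergence in probability transfers between the two models.

In the reference model, $r_J=\mathbb E[e\mid X_{-J},y]$. Its normalized mutual information converges to $\mathcal I(1/\delta,v)$ for each fixed noise variance $v$. This follows from (F1), since the rescaling by $n/n_1\to1$ is absorbed by monotonicity and continuity in $v$. Concavity, (F3) and (7) then give
$$\mathbb E\|e-r_J\|^2/n\to\sigma^2-\sigma^4/\tau^2,\qquad\text{and hence}\qquad \mathbb E\|r_J\|^2/n\to\sigma^4/\tau^2.$$

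Take $u=r_J/\|r_J\|$, or any fixed unit vector if $r_J=0$. Put
$$t_0=\frac{\langle e,u\rangle}{\sqrt n\,\sigma^2},\qquad t_1=\mathbb E[t_0\mid X_{-J},y]=\frac{\|r_J\|}{\sqrt n\,\sigma^2}.$$
We have just shown that $\mathbb Et_1^2\to\tau^{-2}$. By (9) and uniform integrability, $\limsup\mathbb Et_0^2\le\tau^{-2}$. Thus $\mathbb E(t_0-t_1)^2\to0$ and $\mathbb Et_0^2\to\tau^{-2}$. Together with (9) and $t_1\ge0$, this forces $t_0,t_1\to1/\tau$ in probability.

Also, $\|r_J\|_\infty\le\mathbb E[\|e\|_\infty\mid X_{-J},y]=O_{\mathbb P}(\sqrt L)$. So $u=u_J$ with probability tending to one. In the true model we conclude that $\hat t\to1/\tau$ in $L^2$ for $u=u_J$. By (8),
$$\mathbb E\|z_J-\beta_J-\tau G_J\|^2=o(k)\tag{10}$$
uniformly over the blocks. Summing over $J$ proves (a).

**Step 4. The posterior factorizes.** Let $q_j(a)=\Pi(\{a\})e^{\psi_{1/\tau}(a,z_j/\tau)}$, the scalar posterior at $z_j$. Step 1 and (10) give
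$$\mathbb E\,\mathrm{KL}\Big(\mathbb P(\beta_J\in\cdot\mid\mathcal D)\,\Big\|\,\bigotimes_{j\in J}q_j\Big)=\mathbb E\iota_J-\mathbb E\sum_{j\in J}\psi_{1/\tau}(\beta_j,z_j/\tau)=o(k).$$

The set $R$ is independent of $\beta$ given $\mathcal D$. Let $Y_J=\sum_{j\in R\cap J}(\mathbf 1\{\beta_j=a\}-q_j(a))$. Under the product law, Hoeffding's lemma gives $\mathbb Ee^{Y_J^2/k}\le\sqrt2$. By the variational formula for relative entropy, $\mathbb EY_J^2=o(k^2)$ under the true law.

Summing over the blocks, for each $c\in\mathbb R^A$ we get
$$\langle c,\hat\nu\rangle\le\frac1d\sum_j\langle c,q_j\rangle_++o_{\mathbb P}(1)=\mathbb E\big(\mathbb E[c(\beta_1)\mid\beta_1+\tau Z]\big)_++o_{\mathbb P}(1).$$
The equality uses (10) and the law of large numbers in each block. The expectation on the right equals $\max_{\nu\in\mathcal Z}\langle c,\nu\rangle$. Applying this to a finite net of unit vectors $c$ proves (b). ∎

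## Appendix C Proofs of Theorems 1 and 2

Let $\gamma>1/4$, and let $h:\mathbb R\to[0,1]$ satisfy $\bar h:=\int h\,d\Pi<\kappa$. Given $\beta$, put each $j$ in $H$ with probability $h(\beta_j)$, independently of the other indices and of the data.

For any $\varepsilon<\kappa-\bar h$, Lemma 1 applies to $(\beta,H)$ with probability tending to one. Moreover,
$$|R\cap H|=\sum_{j\in R}h(\beta_j)+O_{\mathbb P}(\sqrt d).\tag{11}$$

Under FDP control, take $f(x)=\mathbf 1\{x>\alpha\}$. By Cauchy–Schwarz, (3) and (4),
$$\mathbb P_\beta(U>\alpha)^2\le\mathbb E_\beta\Lambda_0^{-1}\cdot\mathbb E_\beta[\Lambda_0\mathbf 1\{U>\alpha\}]\to0.$$
Combining this with (11) gives
$$\sum_{j\in R}h(\beta_j)\le\alpha|R|+o_{\mathbb P}(d).\tag{12}$$

Under FDR control, take $f(x)=x$. Then
$$\mathbb E_\beta[\Lambda_0U]\le\alpha+o(1),\qquad \limsup\mathbb EU\le\sqrt{\alpha/(\kappa-\bar h)}.\tag{13}$$
The second bound follows from the first by Cauchy–Schwarz and $U^2\le U$.

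**Proof of Theorem 1.** Given $\beta$, the model of Assumption 1 belongs to $\mathcal G_\gamma$. So $\hat\nu(0)\le\alpha|\hat\nu|$ with probability tending to one.

If $\kappa_\gamma>0$, apply (12) to $(1-\varepsilon)h$ for each vertex $h$ of the polytope that defines $M_\kappa$, and let $\varepsilon\downarrow0$. In all cases we obtain
$$W_{\kappa_\gamma}(\hat\nu)\le\alpha|\hat\nu|+o_{\mathbb P}(1).$$
By Lemma 2(b) and compactness, the distance from $\hat\nu$ to the feasible set in (2) tends to zero in probability. Since $\mathrm{TPP}=(|\hat\nu|-\hat\nu(0))/\pi_1+o_{\mathbb P}(1)$, the theorem follows. ∎

**Proof of Theorem 2.** Take $h(a)=h_0\mathbf 1\{a\ne0\}$. For each $r>0$, (11) gives
$$U=h_0(1-\mathrm{FDP})+o_{\mathbb P}(1)\qquad\text{on }\{|R|\ge rd\}.\tag{14}$$

(a) Let $h_0=\min\{1,\kappa/(2\pi_1)\}$, so that $\bar h\le\kappa/2$. By (13) and (14),
$$\mathbb P(|R|\ge rd)\le\mathbb E[\mathrm{FDP}]+\mathbb EU/h_0+o(1)\le\alpha+\sqrt{2\alpha/\kappa}\,/h_0+o(1).$$
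Also, $\mathbb E[\mathrm{TPP}]\le\mathbb P(|R|\ge rd)+r/\pi_1+o(1)$. Let $r\downarrow0$.

(b) Choose $h_0$ with $\alpha/(1-\alpha)<h_0<\min\{1,\kappa/\pi_1\}$. Under FDP control, (12) gives $h_0(1-\alpha)|R|\le\alpha|R|+o_{\mathbb P}(d)$. Hence $|R|=o_{\mathbb P}(d)$.

Under FDR control, suppose that $(\mathrm{FDP},\mathrm{TPP})\to(f_0,t)$ with $t>0$. Then $f_0\le\alpha$, and (14) gives $U\to h_0(1-f_0)>\alpha$ in probability. Since $\Lambda_0$ has mean one and a bounded second moment, this contradicts the first bound in (13). ∎

## Appendix D Proof of Theorem 3

Write $\tau=\tau_\star$. Since $\alpha>\alpha_c(\kappa_\gamma)$, some profile satisfies the constraint in (2) strictly. Mix a small amount of it into an optimal profile, using the convexity of $W_{\kappa_\gamma}$, and approximate the resulting rule by a Lipschitz one. This gives an $\ell$-Lipschitz rule $\varphi$, with $\ell\ge1$, and numbers $\alpha'<\alpha$ and $\varepsilon>0$ such that $\nu=\nu_\varphi$ satisfies
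$$\frac{|\nu|-\nu(0)}{\pi_1}>t,\qquad W_{\kappa_\gamma}(\nu)+3\ell\sqrt\varepsilon<\alpha'\big(|\nu|-3\ell\sqrt\varepsilon\big).\tag{15}$$
Run Algorithm 1 with these inputs and with $B$ from Lemma 2.

Steps 1–4 prove that
$$\sup_{P\in\mathcal G_\gamma}\mathbb P_P(\mathrm{FDP}>\alpha')\to0.\tag{16}$$
All estimates in those steps are uniform in $P$. Given (16), choose $d_0$ so that its left side is at most $\alpha-\alpha'$ for $d\ge d_0$. This gives part (a).

**Step 1. Reduction to regular distributions.** Call $P$ *regular* if it satisfies the following conditions.

- (R1) $\|\Sigma-I\|_F^2\le2L^2$.
- (R2) $\|\mu\|_\infty\le2L^2$.
- (R3) $|\sum_j\mu_j^r-d\,\Pi_r|\le2\omega\sqrt d$ for $r\le2|A|$.
- (R4) $\|(\Sigma-I)\mu\|^2\le2\omega\sqrt d$.

We show that if (R$i$) is the first condition to fail, then (C$i$) passes with probability $o(1)$. Each case follows from Chebyshev's inequality and a variance bound.

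*Check (C1).* Put $F=\|\Sigma-I\|_F$. The statistic has mean $F^2$ and variance
$$\frac4{n_0}\operatorname{tr}[\Sigma^2(\Sigma-I)^2]+\frac2{n_0^2}\big[\operatorname{tr}\Sigma^4+(\operatorname{tr}\Sigma^2)^2\big]\le C(L^2+F^4/n_0).$$
This is $o(F^4)$ when $F^2>2L^2$.

*Check (C2).* Under (R1), $\|\Sigma\|\le CL$. Thus
$$\Gamma:=\operatorname{Cov}(\hat\mu_1)\preceq c_d^2(n/n_0)\Sigma\preceq CL^2I.$$
So a coordinate with $|\mu_j|>2L^2$ passes with probability $O(L^{-2})$.

*Check (C3).* The sum of products has mean $\sum_j\mu_j^r$. Expand it in the independent errors $\hat\mu_i-\mu$. With $\circ$ denoting entrywise powers, its variance is
$$\sum_{k=1}^r\binom rk(\mu^{\circ(r-k)})^\top\Gamma^{\circ k}\mu^{\circ(r-k)}.$$
Since $\|\Gamma^{\circ k}\|\le\|\Gamma\|^k$, this is at most $dL^C=o(\omega^2d)$ under (R1) and (R2).

*Check (C4).* The vector $\hat v=(\hat\Sigma_1-I)\hat\mu_2$ has mean $(\Sigma-I)\mu$. Under (R1) and (R2), conditioning on $\hat\mu_2$ gives
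$$\|\operatorname{Cov}(\hat v)\|\le2\|\Sigma\|^2\,\mathbb E\|\hat\mu_2\|^2/n_0+\|\Sigma-I\|^2\|\Gamma\|\le L^C.$$
The statistic is the inner product of two independent copies of $\hat v$. It has mean $\|(\Sigma-I)\mu\|^2$ and variance at most $dL^C$.

We may therefore assume that $P$ is regular. Let $\theta_j$ be a point of $A$ nearest to $\mu_j$, and put $Q(x)=\prod_{a\in A}(x-a)$. Since $\int Q^2d\Pi=0$, (R3) gives $\sum_jQ(\mu_j)^2\le C\omega\sqrt d$.

We have $|\mu_j-\theta_j|\le C|Q(\mu_j)|$. Likewise, the Lagrange polynomial $p_a$ for the nodes $A$ satisfies $|p_a(\mu_j)-\mathbf 1\{\theta_j=a\}|\le C|Q(\mu_j)|$. Applying (R3) to $p_a$, we obtain
$$\|\mu-\theta\|\le d^{1/4+o(1)},\qquad |\{j:\theta_j=a\}|/d=\Pi(\{a\})+o(1).\tag{17}$$

**Step 2. The location of the nulls.** The covariates have a positive density. So, outside a Lebesgue null set, $\mathbb E[\operatorname{sgn}(y)\mid x]$ does not depend on any null coordinate. It is therefore a function of $x_S$, where $S=\mathcal H^c$. Since $\mathbb E[x\mid x_S]=\Sigma_{\cdot S}\Sigma_{SS}^{-1}x_S$, we have
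$$\mu=\Sigma b\quad\text{for some $b$ supported on $S$.}$$
Put $v=b-\theta$, so that $v_{\mathcal H}=-\theta_{\mathcal H}$. By (R1), (R4) and (17),
$$\|\Sigma v\|=\|(I-\Sigma)\mu+\Sigma(\mu-\theta)\|\le d^{1/4+o(1)}.\tag{18}$$

If $\gamma<1/4$, then $\|v\|\le d^{\gamma+1/4+o(1)}=o(\sqrt d)$. So all but $o(d)$ nulls have $\theta_j=0$.

If $\gamma>1/4$, there are three cases.

1. If $\|v\|^2\le d^{3/4}$, then again all but $o(d)$ nulls have $\theta_j=0$.
2. If $|S|>s_0$, then $|\mathcal H|\le\kappa d+o(d)$.
3. Otherwise $v\in\mathcal K$, and (18) gives $v^\top\Sigma v/\|v\|^2\le d^{-1/8+o(1)}$. The vector $v$ is deterministic, so by Markov's inequality (C6) passes with probability at most $d^{-1/40+o(1)}$.

We may discard the third case. In all the remaining cases, (17) and the definition of $W$ give
$$\frac1d\sum_{j\in\mathcal H}\mathbb E\varphi(\theta_j+\tau Z)\le W_{\kappa_\gamma}(\nu)+o(1),\qquad \frac1d\sum_{j=1}^d\mathbb E\varphi(\theta_j+\tau Z)=|\nu|+o(1).\tag{19}$$

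**Step 3. Gaussian noise under an arbitrary response.** Fix a block $J$. Let $\mathcal F_J=\sigma(X_{-J},\tilde y)$ and $\bar z_J=\mathbb E[z_J\mid\mathcal F_J]$. We construct a standard Gaussian vector $G_J$, independent of $\mathcal F_J$, such that
$$\mathbb E\|z_J-\bar z_J-\tau G_J\|^2\le CL^4.\tag{20}$$

Write $x_{i,J}=\mathbb E[x_{i,J}\mid x_{i,-J}]+\Omega^{1/2}\zeta_i$, where $\Omega=((\Sigma^{-1})_{JJ})^{-1}$. The vector $\zeta_i$ is standard Gaussian and independent of $x_{i,-J}$. By Cauchy's theorem applied to $\Sigma^{-1}$, the eigenvalues of $\Omega$ interlace those of $\Sigma$. Hence
$$\|\Omega^{1/2}-I\|_F^2\le\|\Omega-I\|_F^2\le\|\Sigma-I\|_F^2\le2L^2.$$

The clipped response has variance at most $d^2$, and the added noise has variance $d^{-2}$. The Gaussian channel capacity bound gives
$$I\big(\zeta_i;(x_{i,-J},\tilde y_i)\big)=I(\zeta_i;\tilde y_i\mid x_{i,-J})\le\tfrac12\log(1+d^4).$$

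Talagrand's inequality [T] states that the squared $2$-Wasserstein distance from any law to $\mathcal N(0,I)$ is at most twice its relative entropy. Apply it conditionally on $(x_{i,-J},\tilde y_i)$, independently for each row. We obtain $g_i\sim\mathcal N(0,I)$, independent of $(x_{i,-J},\tilde y_i)$, with $\mathbb E\|\zeta_i-g_i\|^2\le\log(1+d^4)$. So $D_i=\Omega^{1/2}\zeta_i-g_i$ satisfies $\mathbb E\|D_i\|^2\le CL^2$.

Given $\mathcal F_J$, the rows are independent and $u_J$ is a fixed unit vector. Thus $G_J=\sum_iu_{J,i}g_i$ is standard Gaussian and independent of $\mathcal F_J$, and
$$z_J-\bar z_J-\tau G_J=\tau\sum_iu_{J,i}\big(D_i-\mathbb E[D_i\mid\mathcal F_J]\big).$$
The summands are conditionally independent and centered, and $u_{J,i}^2\le L^2/n_1$. This proves (20).

**Step 4. The mean of $z$.** Given $z$, the statistic in (C5) has mean $\|z-\mu\|^2$ and variance at most $L^C(\|z-\mu\|^2+d)$. So, except on an event of probability $o(1)$, passing (C5) implies $\|z-\mu\|^2\le(\tau^2+2\varepsilon)d$. By (17) and (20), it then implies
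$$\|\bar z-\theta+\tau G\|^2\le(\tau^2+2\varepsilon)d+o_{\mathbb P}(d).$$

For each block, $\langle\bar z_J-\theta_J,G_J\rangle=\|\bar z_J-\theta_J\|Z_J$ with $Z_J\sim\mathcal N(0,1)$. There are at most $L$ blocks, so
$$\|\bar z-\theta+\tau G\|^2\ge\tfrac12\|\bar z-\theta\|^2+\tau^2\|G\|^2-2\tau^2\sum_JZ_J^2=\tfrac12\|\bar z-\theta\|^2+\tau^2d+o_{\mathbb P}(d).$$
Compare the last two displays and use (20). When the checks pass,
$$\|z-\theta-\tau G\|\le2\sqrt{\varepsilon d}+o_{\mathbb P}(\sqrt d).$$

Let $E\subseteq[d]$ be deterministic. The sum $\sum_{j\in E}\varphi(\theta_j+\tau G_j)$ has standard deviation at most $\sqrt{Bd}$, whatever the dependence between the blocks. The final randomization contributes $O_{\mathbb P}(\sqrt d)$. Hence, when the checks pass,
$$\Big|\frac{|R\cap E|}d-\frac1d\sum_{j\in E}\mathbb E\varphi(\theta_j+\tau Z)\Big|\le2\ell\sqrt\varepsilon+o_{\mathbb P}(1).$$
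Take $E=\mathcal H$ and $E=[d]$. With (15) and (19), this proves (16).

**Step 5. Power.** In the Bayesian linear model, given $\beta$, we have $\Sigma=I$ and
$$\mu=\beta\sqrt{\frac{\sigma^2+\Pi_2d/n}{\sigma^2+\|\beta\|^2/n}}=\beta\big(1+O_{\mathbb P}(d^{-1/2})\big).$$
In particular, $\sum_j\mu_j^r-d\,\Pi_r=O_{\mathbb P}(\sqrt d)$.

The variance bounds of Step 1 show that (C1), (C3) and (C4) pass with probability tending to one. So does (C2), because each $\hat\mu_{1,j}-\mu_j$ is sub-Gaussian with variance proxy $CL$. So does (C5), by the variance bound of Step 4 and because Lemma 2(a) gives $\|z-\mu\|^2/d\to\tau^2$.

For (C6), put $\varsigma=d^{-1/20}$. The cone $\mathcal K$ is a union of at most $(2|A|)^d$ subspaces, each of dimension at most $s_0+1$. With probability tending to one, $\|\bar X\|\le C\sqrt m$. It then suffices to have $\|\bar Xv\|\ge2\varsigma\sqrt m$ on a $(\varsigma/C)$-net of the unit sphere of each subspace.

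A fixed unit vector violates this bound with probability at most $(4\varsigma)^m$. The total failure probability over the nets is therefore at most
$$(2|A|)^d(3C/\varsigma)^{s_0+1}(4\varsigma)^m\le\exp\big(Cd-m\sqrt L/20\big)\to0.$$

All checks thus pass with probability tending to one. By Lemma 2(a), $\hat\nu\to\nu$ in probability. Together with (15), this proves part (b). ∎

## Appendix E Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** Let $\Phi=\mathbb P(\beta_1=0\mid\beta_1+\tau_\star Z)$. This is a nonconstant analytic function of the observation, with infimum zero. So $\mathbb E[\Phi\mid\Phi<t]$ increases continuously from $0$ to $\pi_0$. Let $t>\alpha$ be the point where it equals $\alpha$, and put $\varphi_\alpha=\mathbf 1\{\Phi<t\}$.

We use the usual Lagrangian argument, as in [ALM, Proposition 1]. If $\nu_\varphi(0)\le\alpha|\nu_\varphi|$, then
$$\frac{t-\alpha}{1-\alpha}\big(|\nu_\varphi|-\nu_\varphi(0)\big)\le\mathbb E[(t-\Phi)\varphi]\le\mathbb E(t-\Phi)_+.$$
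Equality holds throughout exactly when $\varphi=\varphi_\alpha$ almost everywhere. So $\varphi_\alpha$ is the unique optimal rule for $V(\alpha,0)$.

(a) The map $\kappa\mapsto M_\kappa(\nu_{\varphi_\alpha})$ increases strictly and continuously from $0$ to $|\nu_{\varphi_\alpha}|$ on $[0,1]$. Hence $\kappa_\star$ is well defined.

If $\kappa<\kappa_\star$, then $\varphi_\alpha$ is feasible in (2), and a slightly lower threshold is strictly feasible. Theorem 3 then applies. If $\kappa>\kappa_\star$, then $\varphi_\alpha$ is infeasible. Uniqueness and compactness give $V(\alpha,\kappa)<V(\alpha,0)$, and Theorem 1 applies.

(b) By symmetry, $\varphi_\alpha$ rejects each nonzero atom with the same probability $V_0=V(\alpha,0)$. Since $\alpha<\pi_0$, it rejects the zero atom with smaller probability. Thus $M_\kappa(\nu_{\varphi_\alpha})=\kappa V_0$ for $\kappa\le\pi_1$, while $|\nu_{\varphi_\alpha}|=\pi_1V_0/(1-\alpha)$. This gives $\kappa_\star=\pi_1\alpha/(1-\alpha)$, which is below $\pi_1$. Theorem 2(b) gives zero power for larger $\kappa$. ∎

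**Proof of Proposition 1.** Draw $\beta$ from the prior, and apply the reflection $O=I-2\beta\beta^\top/\|\beta\|^2$ to each observed vector. Use the results as covariates, and generate $n$ responses from $\beta$ as in Assumption 1. Run the procedure, and declare that a spike is present if $|R|<\pi_1td/2$.

Without a spike, the data follow the Bayesian linear model. So the test errs with probability $o(1)$.

With a spike, the covariates have variance $d^{-3}$ in the direction $Ow$. The vector $b=\|\beta\|^2w/(2\langle w,\beta\rangle)$ has at most $\lceil\rho d\rceil$ nonzero entries, and
$$b-\beta=\frac{\|\beta\|^2}{2\langle w,\beta\rangle}\,Ow.$$
Given $(w,\beta)$, generating the responses from $b$ instead of $\beta$ changes the law of the data by
$$\frac{d^{-3}\|\beta\|^4}{8\sigma^2\langle w,\beta\rangle^2}$$
in relative entropy. This is $o_{\mathbb P}(1)$, because $\langle w,\beta\rangle$ converges in law to $\mathcal N(0,\Pi_2)$.

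The model with coefficients $b$ belongs to $\mathcal G_\infty$. In that model, $|R|\ge\pi_1td/2$ implies
$$\mathrm{FDP}\ge1-2\rho/(\pi_1t)-o(1)>\alpha.$$
By FDP control, this event has probability $o(1)$. ∎
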